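# The exact last-iterate rate of the stochastic primal dual fixed point method without a rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic primal dual fixed point method (SPDFP) minimizes $f_1(Bx)+f_2(x)$ with step sizes $\gamma_k=ck^{-\alpha}$. For $\nu$-strongly convex $f_2$, Zhu and Zhang proved the mean-square rate $\mathcal O(k^{-\alpha})$ when $B$ has full row rank. We remove this condition for every $\alpha\in(0,1)$. For arbitrary $B$ and arbitrary closed convex $f_1$ admitting a primal-dual solution, the worst-case mean-square error of the last iterate is
$$(1+o(1))\,\frac{(1-\alpha)\sigma^2}{2\nu}\,\gamma_k\log k ,$$
where $\sigma$ is the noise level. The upper bound does not depend on the dimensions, on $B$ or on $f_1$, and explicit examples attain its leading constant. For a fixed finite-sum problem, we also prove the rate $\mathcal O(k^{-\alpha})$ under the usual relative interior qualification, and whenever $f_1$ is polyhedral.

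## 1. Introduction.

We study the last iterate of the stochastic primal dual fixed point method of Zhu and Zhang [19] for the problem
$$\min_{x\in\mathbb R^d}\ f_1(Bx)+f_2(x). \tag{1.1}$$
Here $B\in\mathbb R^{m\times d}$, the function $f_1$ is proper, convex and lower semicontinuous, and $f_2:\mathbb R^d\to\mathbb R$ is $\nu$-strongly convex. Typically $f_2=\frac1n\sum_{i=1}^n\phi_i$ is an empirical loss accessed through mini-batches, and $f_1\circ B$ encodes a structured penalty or a family of constraints.

### 1.1. Motivation.

The main result of [19] is the rate $\mathbb E\|x_k-x^*\|^2=\mathcal O(k^{-\alpha})$ for matrices $B$ of full row rank. For other matrices, [19] proves only that the lower limit of the error is zero, and only for $\alpha>1/2$.

The rank condition fails for the incidence matrix of a graph with a cycle, for overlapping groups, and for any system with more constraints than variables. It also fails for the matrix $B=[G;I]$ in the experiments of [19]. If $f_1$ is Lipschitz, the dual iterates are bounded and the condition is easy to avoid, at the price of a constant that depends on $f_1$. In general, the dual variable can accumulate noise for a long time and then pass it back to the primal variable. We determine how large this effect can be.

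We concentrate on $\alpha<1$. This is the range that [19] uses on real data. Unlike the case $\alpha=1$, its rate does not deteriorate when $\nu$ is overestimated (see [10] for that phenomenon).

### 1.2. Recent work.

The deterministic method is due to Loris and Verhoeven [9], Chen, Huang and Zhang [1], and Drori, Sabach and Teboulle [5]. Stochastic primal-dual methods with averaged outputs are analyzed in [17, 18]. Variance-reduced versions converge linearly under additional structure such as smoothness of $f_1$ [12, 20]. With steps of order $1/k$ tuned to $\nu$, the rate $\mathcal O(1/k)$ is known for stochastic three-operator splitting [15] and for a stochastic ADMM [4]. For $\alpha<1$, the closest result besides [19] is Theorem 2 of Yurtsever, Vũ and Cevher [15]. It gives $\mathcal O(k^{-\alpha})$ for three-operator splitting, but assumes that the dual iterates are bounded in mean square.

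Our tools come from the last-iterate analysis of primal methods, where a logarithm appears in the *objective gap* [13, 6]. We use the moving reference point of Zamani and Glineur [16], which Liu and Zhou [8] extended to stochastic methods. We also use a Moreau envelope whose parameter is proportional to the remaining time, as do Condat and Richtárik [3], who credit this view to Grimmer and Shen. One component of our examples adapts the trajectories of Harvey, Liaw, Plan and Randhawa [6] and of [16]. The idea that a Slater-type condition gives the multipliers a negative drift appears in Yu, Neely and Wei [14].

The primal results do not apply directly, because SPDFP is not a stochastic proximal gradient method for either (1.1) or its dual. We apply the reference point argument to the dual objective and control the resulting mismatch through the primal update. A second application, around a random approximate solution, gives the sharp constant. Table 1 compares the results.

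**Table 1.** Bounds on $\mathbb E\|x_k-x^*\|^2$ for $\gamma_k=ck^{-\alpha}$, $0<\alpha<1$.

| Result | Additional hypothesis | Bound |
|---|---|---|
| [19] | $B$ has full row rank | $\mathcal O(k^{-\alpha})$ |
| [19] | $\alpha>1/2$ | lower limit $0$ |
| [15], related method | bounded dual iterates | $\mathcal O(k^{-\alpha})$ |
| Standard energy estimate (4.4) | none | $\mathcal O(k^{1-2\alpha})$ |
| Theorems 4.4 and 5.1 | none | $(1+o(1))\frac{(1-\alpha)\sigma^2}{2\nu}\gamma_k\log k$, uniform and sharp |
| Theorem 4.6, finite sums | $\operatorname{ran}B\cap\operatorname{ri}\operatorname{dom}f_1\ne\emptyset$, or $f_1$ polyhedral | $\mathcal O(k^{-\alpha})$ |

### 1.3. Organization of this paper.

Section 2 collects standard facts, and Section 3 recalls the algorithm. The upper bounds are in Section 4 and the matching examples are in Section 5. Section 6 concludes. The technical lemmas are proved in the Appendix.

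## 2. Preliminaries.

We write $f^*$ for the convex conjugate, $\mathrm{Prox}_f(y)=\arg\min_x\{f(x)+\frac12\|x-y\|^2\}$, and $\|Z\|_{\mathbb E}=(\mathbb E\|Z\|^2)^{1/2}$. For a matrix $N\succeq0$ we put $\langle u,v\rangle_N=\langle u,Nv\rangle$ and $\|v\|_N^2=\langle v,v\rangle_N$. Standard convex analysis is used as in [11].

**Lemma 2.1.** *Let $f:\mathbb R^d\to\mathbb R$ be $\nu$-strongly convex with $f\ge f(0)=0$. Then $f^*\ge f^*(0)=0$, $f^*$ is coercive, and $\nabla f^*$ is $1/\nu$-Lipschitz. If $p\in\partial f(x)$, or equivalently $x=\nabla f^*(p)$, then*
$$\langle p,x\rangle=f(x)+f^*(p),\qquad \min\{f(x),f^*(p)\}\ge\tfrac\nu2\|x\|^2 . \tag{2.1}$$
*For $0<b\le1$ and all $p,e$,*
$$f^*(p-e)\le(1+b)f^*(p)+\frac{\|e\|^2}{\nu b}. \tag{2.2}$$

Inequality (2.2) follows from the descent lemma, Young's inequality and (2.1). The other statements are standard.

**Lemma 2.2** (Chung [2]). *Let $a>0$ and suppose that $0\le s_{k+1}\le(1-ak^{-\alpha})s_k+Ck^{-2\alpha}$ for all large $k$. If $0<\alpha<1$, or if $\alpha=1$ and $a>1$, then $s_k=\mathcal O(k^{-\alpha})$.*

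**Lemma 2.3** (Hoffman [7]). *If $P=\{v:Av\le a\}$ is nonempty, there is a constant $C$ such that $\operatorname{dist}(v,P)\le C\|(Av-a)_+\|$ for all $v$.*

## 3. Algorithms.

Let $(\mathcal F_k)$ be a filtration. The gradient estimate $G_k$ is $\mathcal F_{k+1}$-measurable and square integrable, and
$$p_k:=\mathbb E[G_k\mid\mathcal F_k]\in\partial f_2(x_k).$$
With mini-batch gradients, the following is Algorithm 1 of [19].

> **Algorithm 1: SPDFP.** Choose $x_1$, $v_1$, $c>0$, $\alpha$, and $\lambda>0$ with $\lambda\rho_{\max}(BB^T)\le1$. For $k=1,2,\dots$, put $\gamma_k=ck^{-\alpha}$ and
> $$\begin{aligned}x_{k+\frac12}&=x_k-\gamma_kG_k,\\ v_{k+1}&=\tfrac{\lambda}{\gamma_k}\big(I-\mathrm{Prox}_{\frac{\gamma_k}{\lambda}f_1}\big)\big(Bx_{k+\frac12}+\tfrac{\gamma_k}{\lambda}(I-\lambda BB^T)v_k\big),\\ x_{k+1}&=x_{k+\frac12}-\gamma_kB^Tv_{k+1}.\end{aligned}$$

Throughout, $N=\lambda^{-1}I-BB^T\succeq0$.

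**Lemma 3.1.** *With $h=f_1^*$, one step of Algorithm 1 is equivalent to*
$$x_{k+1}=x_k-\gamma_k(G_k+B^Tv_{k+1}),\qquad y_{k+1}:=Bx_{k+1}-\gamma_kN(v_{k+1}-v_k)\in\partial h(v_{k+1}). \tag{3.1}$$

*Proof.* Let $z$ be the argument of the proximal map. The dual update holds if and only if $v_{k+1}\in\partial f_1(z-\frac{\gamma_k}\lambda v_{k+1})$. By the primal update, $z-\frac{\gamma_k}\lambda v_{k+1}=y_{k+1}$. ∎

**Definition 3.2.** Let $\hat x,\hat v,g$ be $\mathcal F_s$-measurable and square integrable, with $-B^T\hat v\in\partial f_2(\hat x)$ and $B\hat x+g\in\partial f_1^*(\hat v)$. The *system centered at* $(\hat x,\hat v)$ is obtained by replacing $(x_k,v_k,G_k)$ with $(x_k-\hat x,\ v_k-\hat v,\ G_k+B^T\hat v)$ for $k\ge s$, and setting
$$f(x)=f_2(\hat x+x)-f_2(\hat x)+\langle B^T\hat v,x\rangle,\qquad h(v)=f_1^*(\hat v+v)-f_1^*(\hat v)-\langle B\hat x,v\rangle .$$

A centered system satisfies (3.1) and $p_k\in\partial f(x_k)$. Moreover $f\ge f(0)=0$, $h(0)=0$ and $h(v)\ge\langle g,v\rangle$. All iterates are square integrable, since proximal maps are Lipschitz. The function values used below are therefore integrable, by (2.1) and $\langle g,v_k\rangle\le h(v_k)\le\langle y_k,v_k\rangle$.

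## 4. Convergence analysis.

Unless stated otherwise, $0<\alpha<1$.

**Assumption 4.1.** There is a pair $(x^*,v^*)$ with $v^*\in\partial f_1(Bx^*)$ and $p^*:=-B^Tv^*\in\partial f_2(x^*)$. It satisfies $\|x_1-x^*\|^2+\lambda^{-1}\|v_1-v^*\|^2\le R^2$. For all $k$, all $x$ and all $p\in\partial f_2(x)$,
$$\|p-p^*\|\le\sigma+L\|x-x^*\|,\qquad \|G_k-p^*\|_{\mathbb E}\le\sigma+L\|x_k-x^*\|_{\mathbb E}.$$

These growth bounds cover both settings of [19]. In the first setting, $f_2=\frac1n\sum\phi_i+\frac\nu2\|\cdot\|^2$ with bounded $\nabla\phi_i$, and we can take $L=\nu$. In the second, $f_2=\frac1n\sum\phi_i$ has a Lipschitz gradient. Each convex $\phi_i$ then has a Lipschitz gradient, because its Bregman divergence is at most $n$ times that of $f_2$. In both settings there is even a constant $M$ such that
$$\|G_k-p^*\|\le M(1+\|x_k-x^*\|)\quad\text{almost surely, for all }k. \tag{4.1}$$
We need (4.1) only in Section 4.2.

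For a centered system we use the notation
$$X_k=\mathbb E\|x_k\|^2,\qquad \mathcal E_k=\frac{X_k}{\gamma_{k-1}^2}+\mathbb E\|v_k\|_N^2,$$
$$D(w)=f^*(-B^Tw)+h(w),\qquad \mathcal M_{k,r}(w)=D(w)+\frac{\gamma_k}{4r}\|v_k-w\|_N^2 .$$
Thus $D$ is the dual objective, normalized so that $D(0)=0$.

**Lemma 4.2.** *In a centered system, for every $w\in\operatorname{dom}h$,*
$$\begin{aligned}&\|x_{k+1}\|^2+\gamma_k^2\|B^Tv_{k+1}\|^2+2\gamma_k\big(h(v_{k+1})-h(w)\big)+2\gamma_k^2\langle v_{k+1}-v_k,v_{k+1}-w\rangle_N\\&\qquad\le\|x_k-\gamma_kG_k\|^2-2\gamma_k\langle x_{k+1},B^Tw\rangle .\end{aligned}\tag{4.2}$$
*If $k\ge2$ and $\nu\gamma_k\ge2/k$, then*
$$\mathcal E_{k+1}\le\mathcal E_k-\frac{\nu}{\gamma_k}X_k-\frac2{\gamma_k}\mathbb Eh(v_{k+1})+\mathbb E\|G_k\|^2. \tag{4.3}$$

The next lemma is the main estimate. It carries a bound on the regularized dual objective forward in time at a logarithmic cost.

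**Lemma 4.3.** *There are constants $C_0,C_1$, depending only on $c$ and $\nu$, with the following property. Let $2\le s<t<T\le2s$ be integers. Put $n_k=T-k$ and $\gamma=\gamma_t$, and suppose that $\gamma n_t\ge C_0$. Consider a system centered at an $\mathcal F_s$-measurable pair. Let $w$ be $\mathcal F_s$-measurable and square integrable, with $D(w)$ integrable. Suppose that, for some $S,H\ge0$,*
$$\|G_k\|_{\mathbb E}\le S\ \ (s\le k\le t),\qquad \mathbb Eh(w)\ge-H,\qquad \mathbb Eh(v_k)\ge-H\ \ (s<k\le t).$$
*Put*
$$Q=\mathbb E\mathcal M_{s,n_s}(w)+\frac{\gamma S^2}4\log\frac{n_s}{n_t}+C_1\Big(\gamma S^2+\frac{X_s}{\gamma n_s}\Big).$$
*Then:*

*(i) $X_t\le C_1\gamma n_t\,(Q+H)$;*

*(ii) some $\mathcal F_t$-measurable $w'$ satisfies $\displaystyle\mathbb E\mathcal M_{t,n_t}(w')\le Q+\frac{C_1(Q+H+X_t)}{\gamma n_t}$.*

Both lemmas are proved in the Appendix.

### 4.1. Arbitrary $f_1$ and $B$.

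**Theorem 4.4.** *Under Assumption 4.1, the iterates of Algorithm 1 satisfy, for all $k\ge2$,*
$$\mathbb E\|x_k-x^*\|^2\le\frac{(1-\alpha)\sigma^2}{2\nu}\,\gamma_k\log k+C\gamma_k(\log k)^{3/4},$$
*where $C$ depends only on $\alpha,c,\nu,\sigma,L,R$.*

*Proof.* All constants, and the meaning of "large", depend only on these six parameters. Center the system at $(x^*,v^*)$. We can take $g=0$, so $h\ge0$.

For large $k$ we have $2L^2\le\nu/\gamma_k$, and (4.3) gives $\mathcal E_{k+1}\le\mathcal E_k+2\sigma^2$. The finitely many earlier steps are controlled by (4.2) with $w=0$. Hence
$$\mathcal E_k\le Ck\qquad(k\ge2). \tag{4.4}$$
It therefore suffices to bound $X_K$ for large $K$. Put
$$\gamma=\gamma_K,\qquad \bar s=\lceil2K/3\rceil,\qquad n_*=\lceil C_0/\gamma\rceil=o(K).$$

**Step 1: the order of the error.** Apply Lemma 4.3(i) with $(s,t,T)=(\bar s,K,K+n_*)$, $w=0$ and $H=0$. By (4.4), both $\mathbb E\mathcal M_{s,n_s}(0)$ and $X_s/(\gamma n_s)$ are at most $C\gamma$. Thus
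$$X_K\le C\gamma_K\log K\,\Big(1+\max_{k\le K}X_k\Big).$$
Since $\gamma_K\log K\to0$, induction gives $\sup_kX_k\le C$. It follows that
$$X_k\le C\gamma\log K,\qquad \mathbb E\|G_k\|^2\le S^2:=\sigma^2+C\sqrt{\gamma\log K}\qquad(\bar s\le k\le K). \tag{4.5}$$

**Step 2: an approximate dual solution.** For $0\le j\le J:=\lceil\sqrt{\log K}\rceil$ define
$$r_j=2^j\lceil\gamma^{-1}\log K\rceil,\qquad s_j=K-2r_j .$$
Then $r_J=K^{\alpha+o(1)}$ and $\gamma_{s_j}=\gamma(1+\mathcal O(r_J/K))$.

The function $\mathcal M_{s_j,r_j}$ is coercive, because $f^*$ is coercive, $h\ge0$, and $\|w\|_N^2+\|B^Tw\|^2=\|w\|^2/\lambda$. Let $w^j$ be its minimizer of least norm, which is $\mathcal F_{s_j}$-measurable. Put
$$a^j=\nabla f^*(-B^Tw^j),\qquad m_j=\mathbb E\mathcal M_{s_j,r_j}(w^j),\qquad \delta_j=\frac{\gamma_{s_j}}{4r_j}\mathbb E\|v_{s_j}-w^j\|_N^2 .$$
Comparison with $w=0$ shows that $m_j<\infty$. By (2.1) and Assumption 4.1,
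$$\tfrac\nu2\mathbb E\|a^j\|^2\le m_j,\qquad \|B^Tw^j\|\le\sigma+L\|a^j\|. \tag{4.6}$$
Together with $\delta_j\le m_j$, this shows that $a^j$ and $w^j$ are square integrable.

Apply Lemma 4.3(ii) with $(s,t,T)=(\bar s,s_j,s_j+r_j)$, $w=0$ and $H=0$. Here $n_s/n_t\le K\gamma=cK^{1-\alpha}$ and $\gamma n_t\ge\log K$. By (4.4) and (4.5),
$$0\le m_j\le\frac{(1-\alpha)\sigma^2}{4}\gamma\log K+C\gamma . \tag{4.7}$$

For $j\ge1$, apply Lemma 4.3(ii) again, with $(s,t,T)=(s_j,s_{j-1},K-r_{j-1})$ and $w=w^j$. Now $n_s=\frac32r_j$ and $n_t=r_{j-1}$, so $\mathbb E\mathcal M_{s,n_s}(w^j)=m_j-\delta_j/3$. Using (4.5) and (4.7), we obtain
$$m_{j-1}\le m_j-\tfrac13\delta_j+C\gamma .$$
Summing over $1\le j\le J$ shows that some index $j$ satisfies
$$\delta_j\le C\gamma\sqrt{\log K}. \tag{4.8}$$

**Step 3: a change of center.** Fix this $j$ and write $s=s_j$, $r=r_j$. The optimality condition for $w^j$ is
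$$Ba^j+g\in\partial h(w^j),\qquad g=\frac{\gamma_s}{2r}N(v_s-w^j).$$
We may therefore center the system at $(x^*+a^j,v^*+w^j)$ from time $s$ on. Tildes refer to this new system. By (4.5)–(4.7),
$$\tilde X_s\le C\gamma\log K,\qquad \|\tilde G_k\|_{\mathbb E}\le C\quad(s\le k\le K).$$

Let $\mathcal E^*=\max_{s\le k\le K}\tilde{\mathcal E}_k$. Since $\tilde h(v)\ge\langle g,v\rangle$, the Cauchy–Schwarz inequality gives
$$\mathbb E\tilde h(\tilde v_k)\ge-\frac{\gamma_s}{2r}\big(\tilde{\mathcal E}_s\mathcal E^*\big)^{1/2}=:-H\qquad(s\le k\le K).$$
Summing (4.3) over at most $2r$ steps yields $\mathcal E^*\le\tilde{\mathcal E}_s+4(\tilde{\mathcal E}_s\mathcal E^*)^{1/2}+Cr$. Hence $\mathcal E^*\le C(\tilde{\mathcal E}_s+r)$, and by (4.8),
$$H\le C\Big(\frac{\tilde X_s}{\gamma r}+\delta_j+\gamma\Big)\le C\gamma\sqrt{\log K}.$$

Apply Lemma 4.3(i) to the new system with $t=K$, $T=K+n_*$ and $w=0$. The first term of $Q$ is at most $\delta_j$. Also $\log(n_s/n_t)\le C\sqrt{\log K}$, and the last term of $Q$ is at most $C\gamma$. Therefore
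$$\mathbb E\|x_K-a^j\|^2\le C\gamma\sqrt{\log K}.$$
Combining this with (4.6) and (4.7), we get
$$\sqrt{X_K}\le\Big(\frac{(1-\alpha)\sigma^2}{2\nu}\gamma\log K+C\gamma\Big)^{1/2}+C\gamma^{1/2}(\log K)^{1/4}.$$
Squaring proves the theorem. ∎

### 4.2. Qualified problems.

We now remove the logarithm for a fixed problem satisfying
$$\operatorname{ran}B\cap\operatorname{ri}\operatorname{dom}f_1\neq\emptyset\qquad\text{or}\qquad f_1\text{ is polyhedral.}\tag{Q}$$
These are the usual conditions under which a feasible problem (1.1) has a multiplier [11, Theorems 23.8 and 23.9]. In this subsection, constants may depend on the problem. Let
$$\mathcal V^*=\{v\in\partial f_1(Bx^*):B^Tv=B^Tv^*\}.$$
In the system centered at $(x^*,v^*)$, this set becomes $\mathcal V=\{w:h(w)=0,\ B^Tw=0\}$.

**Lemma 4.5.** *Under (Q), $\operatorname{dist}(v,\mathcal V)\le C(1+h(v)+\|B^Tv\|)$ for all $v$.*

The proof is in the Appendix.

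**Theorem 4.6.** *Suppose that Assumption 4.1, (4.1) and (Q) hold. Then*
$$\mathbb E\Big[\|x_k-x^*\|^2+\frac{\gamma_k^2}{\lambda}\operatorname{dist}(v_k,\mathcal V^*)^2\Big]=\mathcal O(k^{-\alpha}).$$

If $B$ has full row rank, then (Q) holds and $\mathcal V^*=\{v^*\}$. So for $\alpha<1$ the theorem contains the rates of [19] in both settings.

*Proof.* Center the system at $(x^*,v^*)$ and put
$$z_k=\gamma_{k-1}\inf_{w\in\mathcal V}\|v_k-w\|_N,\qquad I_k=\gamma_k^2\|B^Tv_{k+1}\|^2+2\gamma_kh(v_{k+1}),\qquad \psi(z)=\min\{z,z^2\}.$$
Use (4.2) with $w\in\mathcal V$, together with $2\langle v_{k+1}-v_k,v_{k+1}-w\rangle_N\ge\|v_{k+1}-w\|_N^2-\|v_k-w\|_N^2$. Taking the infimum over $w$ gives
$$\|x_{k+1}\|^2+z_{k+1}^2+I_k\le\|x_k-\gamma_kG_k\|^2+z_k^2. \tag{4.9}$$
By Lemma 4.5, $z_{k+1}\le C(\gamma_k+I_k+\sqrt{I_k})$. Treating $I_k\le1$ and $I_k>1$ separately, we find $\epsilon>0$ with $\epsilon\psi(z_{k+1})\le I_k+\gamma_k^2$.

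Let $A_k'=\|x_k\|^2+z_k^2$ and $A_k=A_k'+\epsilon\psi(z_k)$. Then
$$A_{k+1}\le A_k'+\Xi_k,\qquad \Xi_k=-2\gamma_k\langle G_k,x_k\rangle+\gamma_k^2(1+\|G_k\|^2). \tag{4.10}$$
By (4.1) and (2.1),
$$|\Xi_k|\le C\gamma_k(1+\|x_k\|^2),\qquad \mathbb E[\Xi_k\mid\mathcal F_k]\le-2\nu\gamma_k\|x_k\|^2+C\gamma_k^2(1+\|x_k\|^2).$$

Fix an integer $q\ge2$ with $\alpha(2q-3)\ge1$. In the binomial expansion of $((1+A_k')+\Xi_k)^q$, the terms of order at least two in $\Xi_k$ are bounded by $C\gamma_k^2(1+\|x_k\|^2)(1+A'_k)^{q-1}$. Hence, for large $k$,
$$\mathbb E[(1+A_{k+1})^q\mid\mathcal F_k]\le(1+A_k)^q+(1+A_k')^{q-1}\big(C\gamma_k^2-\nu\gamma_k\|x_k\|^2-\epsilon\psi(z_k)\big).$$
If $A_k'\ge2$, then $\|x_k\|\ge1$ or $z_k\ge1$, and the last term is negative for large $k$. Otherwise it is bounded by a constant. Thus $\mathbb Ez_k^{2q}\le\mathbb E(1+A_k)^q\le Ck$.

For large $k$ we have $\nu(1+\epsilon)\gamma_kz^2\le\epsilon\psi(z)$ unless $z>\epsilon/(\nu(1+\epsilon)\gamma_k)$. Therefore
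$$\nu\gamma_kA_k\le\nu\gamma_k\|x_k\|^2+\epsilon\psi(z_k)+C\gamma_k^{2q-1}z_k^{2q}.$$
Taking expectations in (4.10) now gives
$$\mathbb EA_{k+1}\le(1-\nu\gamma_k)\mathbb EA_k+C\gamma_k^2+Ck\gamma_k^{2q-1}\le(1-\nu\gamma_k)\mathbb EA_k+C\gamma_k^2 .$$
Lemma 2.2 yields $\mathbb EA_k=\mathcal O(\gamma_k)$, and then (4.9) yields $\mathbb EI_k=\mathcal O(\gamma_k)$. Finally, $\frac{\gamma_k^2}\lambda\operatorname{dist}(v_{k+1},\mathcal V)^2\le z_{k+1}^2+I_k$. ∎

**Remark 4.7.** For $\alpha=1$, the rank condition can be removed by the known argument for steps of order $1/k$, as in [15]. By (4.2) with $w=0$, the sequence $s_k=\gamma_{k-1}^2\mathcal E_k$ satisfies
$$s_{k+1}\le\big(1-2\min\{1,\nu c\}k^{-1}+Ck^{-2}\big)s_k+Ck^{-2}.$$
It is therefore bounded, and Lemma 2.2 gives $X_k=\mathcal O(1/k)$ whenever $2\nu c>1$.

## 5. Worst-case examples.

We show that the leading term of Theorem 4.4 cannot be improved, even when $B$ has orthonormal columns.

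**Theorem 5.1.** *Fix $\alpha,\varepsilon\in(0,1)$, $c,\nu,\sigma,R>0$ and $\lambda\in(0,1]$. For every large $K$ there is an instance satisfying Assumption 4.1 with $L=\nu$ and, with probability one,*
$$\|x_K-x^*\|^2\ge(1-\varepsilon)\frac{(1-\alpha)\sigma^2}{2\nu}\gamma_K\log K .$$
*In this instance $B=\binom I0\in\mathbb R^{(2K+1)\times(K+1)}$, and $f_1$ is a maximum of finitely many linear functions. The instance can be chosen in either of two forms.*

*(a) $f_2=\frac\nu2\|\cdot\|^2$, and the gradient errors are independent, have mean zero and have norm at most $\sigma$.*

*(b) Provided $\nu c<1$: $f_2=\phi+\frac\nu2\|\cdot\|^2$ and $G_k=\nabla f_2(x_k)$, where $\phi$ is convex, $C^\infty$, and satisfies $\|\nabla\phi\|\le\sigma$.*

For $\lambda<1$, form (b) meets every hypothesis of the bounded-gradient rate theorem of [19] except the rank condition. Theorems 4.4 and 5.1(a) together give the exact worst case.

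**Corollary 5.2.** *Let $W_k$ be the supremum of $\mathbb E\|x_k-x^*\|^2$ over all instances, in all dimensions, that satisfy Assumption 4.1 with given $\nu,\sigma,R>0$ and $L\ge\nu$. Then*
$$\lim_{k\to\infty}\frac{W_k}{\gamma_k\log k}=\frac{(1-\alpha)\sigma^2}{2\nu}.$$

To prove Theorem 5.1, we prescribe a trajectory and then construct functions that generate it. Put
$$k_0=\lceil K/4\rceil,\qquad k_1=\lceil K/2\rceil,\qquad \ell=\lceil\log K\rceil,\qquad \bar n=\lceil\gamma_K^{-1}\log K\rceil .$$
All $o(1)$ terms refer to $K\to\infty$ and are uniform in the other indices. The next lemma supplies the part of the trajectory in $\ker B^T$. It is proved in the Appendix.

**Lemma 5.3.** *Fix $\beta\in[\frac34,1)$ and let $c_\beta=2^{\beta-1}\beta\frac{3\beta-2}{2\beta-1}$. For large $K$ there are vectors $u_1,\dots,u_K\in\mathbb R^K$ and numbers $0\le\tau_1\le\dots\le\tau_K$, all zero for $k\le k_1$, such that for $2\le k\le K$ and $1\le j\le K$,*
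$$\Gamma_{kj}:=\langle u_k-u_{k-1},u_k-u_j\rangle+\tau_k(\tau_k-\tau_j)_+\le\min\Big\{\frac12+\frac1\ell,\ \frac{5|k-j|}{\ell}\Big\}.$$
*Moreover, $\tau_{K-\bar n}^2=(1+o(1))\frac{c_\beta(1-\alpha)}2\log K$.*

### 5.1. The trajectory.

Let $\kappa=\lambda^{-1}-1$, so that $N=\operatorname{diag}(\kappa I_{K+1},\lambda^{-1}I_K)$. Fix $\rho\in(0,1)$ such that $\delta=\rho^{-1}-1$ satisfies $2\kappa\delta<1$. Put
$$A=(1-2\kappa\delta)\frac{\sigma^2\rho}{1+\rho},\qquad b=\sqrt{2\rho A}.$$
Note that $b\to\sigma$ as $\rho\to1$.

Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^K$, and let $\Pi$ be the projection onto the coordinates $i>k_0$. Define
$$s_k=-\sigma\mathbf e_{k+1}\ \ (k<K),\qquad Z_k=\sigma\sum_{k_0<i\le k}\rho^{k-i+1}\mathbf e_i,\qquad q_k=b\tau_k\Big(\frac1{\nu\gamma_K}+\kappa\Big)^{-1/2}.$$
Let $\omega_k=(1-\nu\gamma_k)\gamma_{k-1}/\gamma_k$, with $\gamma_0:=\gamma_1$. Starting from $r_1=\xi_1=0$ and $t_1=0$, set
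$$\begin{aligned}r_{k+1}&=\omega_kZ_k-Z_{k+1}-\Pi s_k,\\ \xi_{k+1}&=(1-\nu\gamma_k)\xi_k-\gamma_k(s_k+r_{k+1}),\\ t_{k+1}&=(1-\nu\gamma_k)t_k+\gamma_kq_{k+1}.\end{aligned}\tag{5.1}$$
The trajectory is
$$x_k=(\xi_k,t_k),\qquad v_k=(r_k,\,-q_k,\,b\sqrt\lambda\,u_k).$$
It satisfies the first relation in (3.1) with $G_k=\nu x_k+(s_k,0)$. By induction, $\Pi\xi_k=\gamma_{k-1}Z_k$, and $0\le t_k\le q_k/\nu$ for large $K$.

Since $q_k$ is nondecreasing, the last $\bar n$ steps give $t_K\ge(1-K^{-\nu})q_{K-\bar n}/\nu$. Hence
$$t_K^2\ge(1-o(1))\,\frac{c_\beta b^2(1-\alpha)}{2\nu}\,\gamma_K\log K . \tag{5.2}$$
We choose $\beta$ and $\rho$ so close to $1$ that $c_\beta b^2>(1-\varepsilon)\sigma^2$.

Define $y_k$ by the formula in (3.1). We claim that for large $K$,
$$\langle y_k,v_k-v_j\rangle=0\ \ \text{if }2\le k\le k_0,\qquad \langle y_k,v_k-v_j\rangle>0\ \ \text{if }k>k_0,\ j\ne k. \tag{5.3}$$
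For $k\le k_0$, the vector $y_k$ is supported on the first $k_0$ coordinates, where every $v_j$ vanishes. This proves the first statement.

Now let $k>k_0$ and $j\neq k$, and put $Y_k=Z_k-\kappa(r_k-r_{k-1})$. Then
$$\begin{aligned}\frac{\langle y_k,v_k-v_j\rangle}{\gamma_{k-1}}&=\langle Y_k,r_k-r_j\rangle-\Big(\frac{t_k}{\gamma_{k-1}}+\kappa(q_k-q_{k-1})\Big)(q_k-q_j)-b^2\langle u_k-u_{k-1},u_k-u_j\rangle\\&\ge\langle Y_k,r_k-r_j\rangle-b^2\Gamma_{kj}.\end{aligned}\tag{5.4}$$

We have $r_{i+1}=\delta Z_{i+1}+(\omega_i-1)Z_i$, with $\omega_i=1+o(1)$ for $i\ge k_0$. Also $0\le Z_i\le Z_{i+1}/\rho$ coordinatewise. So each coordinate of $r_i$ is $1+o(1)$ times that of $\delta Z_i$. In particular, all $r_i$ and $Y_i$ have nonnegative coordinates.

The norms $\|Z_i\|$ are bounded and nondecreasing, and $\langle Z_i,Z_j\rangle=\rho^{|i-j|}\|Z_{\min(i,j)}\|^2$. Consequently
$$\langle Z_k,Z_k-Z_j\rangle\ge(1-\rho^{|k-j|})\|Z_k\|^2,\qquad \langle Z_{k-1},Z_k-Z_j\rangle\ge-(1-\rho)\|Z_k\|^2.$$
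Since $Y_k=(1-\kappa\delta)Z_k+\kappa\delta Z_{k-1}+o(1)$, it follows that
$$\langle Y_k,r_k-r_j\rangle\ge(1-2\kappa\delta)\,\delta\|Z_k\|^2(1-\rho^{|k-j|})-o(1).$$
For $k>k_1$, the right side equals $A(1-\rho^{|k-j|})-o(1)$. There are three cases.

- If $k_0<k\le k_1$, then $\Gamma_{kj}=0$ and $\|Z_k\|\ge\sigma\rho$, so (5.4) is positive.
- If $k>k_1$ and $|k-j|\le\sqrt\ell$, then $\Gamma_{kj}\le5/\sqrt\ell$, so (5.4) is at least $A(1-\rho)-o(1)$.
- If $k>k_1$ and $|k-j|>\sqrt\ell$, then (5.4) is at least $A-b^2/2-o(1)=A(1-\rho)-o(1)$.

This proves (5.3).

### 5.2. Quadratic loss.

*Proof of Theorem 5.1(a).* Let $\mathcal C$ be the convex hull of all points $\Sigma v_j$, where $1\le j\le K$ and $\Sigma$ ranges over the sign changes of the first $K$ coordinates. Put $f_1(y)=\max_{v\in\mathcal C}\langle v,y\rangle$. Then $\partial f_1^*(v)$ is the normal cone of $\mathcal C$ at $v$. Since $v_1=0\in\mathcal C$, we can take $(x^*,v^*)=(0,0)$.

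The nonnegativity of $Y_k$ and $r_j$, together with (5.3), gives
$$\langle y_k,\Sigma v_j\rangle\le\langle y_k,v_j\rangle\le\langle y_k,v_k\rangle .$$
Thus $y_k\in\partial f_1^*(v_k)$. By symmetry, $\Sigma y_k\in\partial f_1^*(\Sigma v_k)$ for every $\Sigma$.

Let $\epsilon_i$ be independent uniform signs. Use $G_k=\nu x_k+(\epsilon_{k+1}s_k,0)$ for $k<K$, and exact gradients afterwards. By Lemma 3.1, Algorithm 1 generates the prescribed trajectory with its first $K$ coordinates multiplied by the signs $\epsilon_i$. The coordinate $t_K$ is unaffected, so (5.2) applies. ∎

### 5.3. Bounded gradient.

*Proof of Theorem 5.1(b).* Fix a large $K$. For small $\eta\in(0,R]$, run (5.1) with
$$\xi_1=\eta\mathbf e_1,\qquad s_k=\frac{\sigma(\eta\mathbf e_k-\mathbf e_{k+1})}{\sqrt{1+\eta^2}} .$$
The equalities in (5.3) hold for the same reason as before, and the strict inequalities persist by continuity. So $y_k\in\partial f_1^*(v_k)$ for $f_1(y)=\max_j\langle v_j,y\rangle$.

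The vector $\xi_k$ is supported on its first $k$ coordinates. At $\eta=0$, the coordinates $\xi_k(i)$ with $2\le i\le k$ are positive, because $\nu c<1$. Put $\xi_0=0$. For small $\eta>0$, $1\le k<K$ and $0\le j<K$ with $j\ne k$, we have
$$\langle s_k,\xi_k-\xi_j\rangle=\frac{\sigma}{\sqrt{1+\eta^2}}\Big(\eta\big(\xi_k(k)-\xi_j(k)\big)+\xi_j(k+1)\Big)>0 .$$
Indeed, the bracket equals $\eta\xi_k(k)>0$ if $j<k$, and it has a positive limit as $\eta\to0$ if $j>k$.

For a small enough $\eta'>0$, the function
$$\phi_0(\xi)=\max\Big\{0,\ \eta'+\max_{1\le k<K}\langle s_k,\xi-\xi_k\rangle\Big\}$$
therefore vanishes near $0$ and is affine with gradient $s_k$ near $\xi_k$. It is convex and $\sigma$-Lipschitz. Convolve it with a smooth probability density of sufficiently small support, and regard the result $\phi$ as a function of $x=(\xi,t)$. Then $\nabla\phi(0)=0$ and $\nabla\phi(x_k)=(s_k,0)$ for $k<K$. Again we can take $(x^*,v^*)=(0,0)$, and Lemma 3.1 and (5.2) finish the proof. ∎

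## 6. Conclusions.

SPDFP needs no rank condition. For $0<\alpha<1$, its worst-case last-iterate error is asymptotic to $\frac{(1-\alpha)\sigma^2}{2\nu}\gamma_k\log k$. Every fixed finite-sum problem of the kind considered in [19] that satisfies (Q) has error $\mathcal O(\gamma_k)$. These statements are consistent, because the examples of Section 5 depend on $K$. The examples also show that the constant in Theorem 4.6 cannot be bounded using only the parameters of Theorem 4.4.

We leave two questions open. The first is whether the logarithm can occur on one fixed finite-dimensional problem violating (Q). The second is whether it is needed in a uniform bound for i.i.d. sampling of convex components with a common smoothness constant.

## 7. Appendix.

### 7.1. Proof of Lemma 4.2.

The inclusion in (3.1) gives
$$h(v_{k+1})-h(w)\le\langle x_{k+1},B^T(v_{k+1}-w)\rangle-\gamma_k\langle v_{k+1}-v_k,v_{k+1}-w\rangle_N .$$
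Taking squared norms in $x_{k+1}+\gamma_kB^Tv_{k+1}=x_k-\gamma_kG_k$ gives
$$2\gamma_k\langle x_{k+1},B^Tv_{k+1}\rangle=\|x_k-\gamma_kG_k\|^2-\|x_{k+1}\|^2-\gamma_k^2\|B^Tv_{k+1}\|^2 .$$
Together these yield (4.2).

For (4.3), set $w=0$, take expectations and divide by $\gamma_k^2$. Then use
$$2\langle v_{k+1}-v_k,v_{k+1}\rangle_N\ge\|v_{k+1}\|_N^2-\|v_k\|_N^2,\qquad \mathbb E\langle G_k,x_k\rangle\ge\nu X_k,\qquad 1-\nu\gamma_k\le1-\frac2k\le\frac{\gamma_k^2}{\gamma_{k-1}^2}.\qquad∎$$

### 7.2. Proof of Lemma 4.3.

Here $C$ depends only on $c$ and $\nu$, and we take $C_0\ge\max\{1,2c\}$. Let $Q_0$ be the sum of the first two terms of $Q$. Put
$$S_1^2=S^2+\frac{X_s}{\gamma^2n_s},\qquad \theta_k=\frac1{2n_k-1},\qquad b_k=\frac{\theta_k}{\gamma_k}\qquad(s-1\le k\le t).$$
Both sequences increase, and $b_t\le1/(\gamma n_t)\le1/C_0$. Since $n_k\le s\le k$ for $s\le k\le t$, we have
$$b_k-b_{k-1}\le\Big(2\theta_k+\frac1k\Big)b_k\le4\theta_kb_k,\qquad \sum_{k=s}^t\theta_k^{3/2}\le C\theta_t^{1/2},\qquad \sum_{k=s}^{t-1}\theta_k\gamma_k\le\frac\gamma2\log\frac{n_s}{n_t}+\gamma . \tag{7.1}$$
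The last bound uses $\frac1{2n-1}\le\frac12\log\frac n{n-1}$ and $\gamma_k-\gamma\le\gamma n_k/s$.

**i) Running averages.** Start from $w_s=w$, $\bar p_s=-B^Tw$, $\Psi_s=\mathbb ED(w)$ and $\bar X_s=0$. Define
$$\begin{aligned}w_{k+1}&=(1-\theta_k)w_k+\theta_kv_{k+1},&\Psi_{k+1}&=(1-\theta_k)\Psi_k+\theta_k\mathbb E[f^*(p_k)+h(v_{k+1})],\\ \bar p_{k+1}&=(1-\theta_k)\bar p_k+\theta_kp_k,&\bar X_{k+1}&=(1-\theta_k)\bar X_k+\theta_kX_k .\end{aligned}$$
The terms of $\Psi_k$ that involve $h$ sum to at least $-H$. So convexity and (2.1) give
$$\mathbb E[f^*(\bar p_k)+h(w_k)]\le\Psi_k,\qquad \mathbb Ef^*(\bar p_k)\le\Psi_k+H,\qquad \tfrac\nu2\bar X_k\le\Psi_k+H. \tag{7.2}$$

Let $U=\max_{s<l\le t}(\bar X_l+b_{l-1}X_l)$. For $s\le k<t$ we have $\theta_kX_k=\bar X_{k+1}-\bar X_k+\theta_k\bar X_k$. Also $\theta_tX_t\le CU$. Summation by parts and (7.1) give
$$\sum_{k=s}^t\theta_k^{3/2}X_k\le C\theta_t^{1/2}U,\qquad\text{and hence}\qquad\sum_{k=s}^t\theta_kb_k(X_k+U)\le Cb_tU . \tag{7.3}$$

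**ii) The mismatch $e_k=\bar p_k+B^Tw_k$.** Let $\zeta_k=G_k-p_k$. We have $e_s=0$ and, by (3.1),
$$e_{k+1}=(1-\theta_k)e_k+b_k(x_k-x_{k+1})-\theta_k\zeta_k .$$
So $\hat e_k=e_k+b_{k-1}x_k$ satisfies
$$\hat e_{k+1}=(1-\theta_k)\hat e_k+\theta_k(\beta_kx_k-\zeta_k),\qquad \beta_k=\frac{b_k-(1-\theta_k)b_{k-1}}{\theta_k}\in[0,5b_k].$$
Unroll this recursion. The weights $\pi_{ki}=\theta_i\prod_{i<j<k}(1-\theta_j)$ are at most $\theta_k$, have sum at most $1$, and satisfy $\sum_i\pi_{ki}X_i=\bar X_k$. Jensen's inequality and the orthogonality of the martingale differences $\zeta_i$ give
$$\mathbb E\Big\|\sum_i\pi_{ki}\beta_ix_i\Big\|^2\le25b_k^2U,\qquad \mathbb E\Big\|\sum_i\pi_{ki}\zeta_i\Big\|^2\le\theta_kS^2.$$
The initial term satisfies $\mathbb E\|\hat e_s\|^2=b_{s-1}^2X_s\le\theta_kX_s/(\gamma^2n_s)$. Therefore
$$\mathbb E\|e_k\|^2\le C\big(b_k^2(X_k+U)+\theta_kS_1^2\big)\qquad(s\le k\le t). \tag{7.4}$$

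**iii) One step.** Let $z=\theta_k(v_{k+1}-w_k)$ and $u=v_k-w_k$. Then $v_{k+1}-w_{k+1}=2n_{k+1}z$, and
$$\begin{aligned}\theta_k\langle v_{k+1}-v_k,v_{k+1}-w_k\rangle_N&=(2n_k-1)\|z\|_N^2-\langle u,z\rangle_N\\&\ge(n_k-1)\|z\|_N^2-\frac{\|u\|_N^2}{4n_k}=\frac{\|v_{k+1}-w_{k+1}\|_N^2}{4n_{k+1}}-\frac{\|v_k-w_k\|_N^2}{4n_k}.\end{aligned}$$
Multiply (4.2), with $w=w_k$, by $b_k/2$ and take expectations. We use
$$\mathbb E\langle G_k,x_k\rangle=\mathbb E[f(x_k)+f^*(p_k)],\qquad -\langle x_{k+1},B^Tw_k\rangle\le f(x_{k+1})+f^*(\bar p_k)-\langle x_{k+1},e_k\rangle ,$$
as well as (7.2) and $\gamma_{k+1}\le\gamma_k$. With $\Phi_k=\Psi_k+\frac{\gamma_k}{4n_k}\mathbb E\|v_k-w_k\|_N^2$, the result is
$$\Phi_{k+1}+\frac{b_k}2X_{k+1}\le\Phi_k+\frac{b_k}2X_k+\theta_k\mathbb E[f(x_{k+1})-f(x_k)]+\frac{\theta_k\gamma_k}2S^2+\theta_k\sqrt{X_{k+1}}\,\|e_k\|_{\mathbb E}. \tag{7.5}$$

**iv) Summation.** Sum (7.5) over $s\le k<l$, where $s<l\le t$. The error terms are bounded as follows.

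- By (7.1) and (7.3), $b_{s-1}X_s+\sum_k(b_k-b_{k-1})X_k\le\gamma S_1^2+Cb_tU$.
- Since $\theta_k$ increases and $f\ge0$, the terms in $f$ sum to at most $\theta_{l-1}\mathbb Ef(x_l)$. By (2.1), this is at most $\theta_{l-1}S\sqrt{X_l}\le CS\sqrt{\theta_tU}$.
- By (7.4), (7.3) and the Cauchy–Schwarz inequality, the last terms sum to at most
$$C\sum_k\theta_kb_k(X_{k+1}+X_k+U)+CS_1\sum_k\theta_k^{3/2}\sqrt{X_{k+1}}\le Cb_tU+CS_1\sqrt{\theta_tU}.$$

We also have $S_1\sqrt{\theta_tU}\le\gamma S_1^2+b_tU$. With the last bound in (7.1), we arrive at
$$\Phi_l+\frac{b_{l-1}}2X_l\le Q_0+C\gamma S_1^2+Cb_tU . \tag{7.6}$$

Put $P=Q_0+H+\gamma S_1^2$, and note that $Q_0+H\ge0$. By (7.2) and (7.6), $U\le CP+Cb_tU$. Choose $C_0$ so large that the last coefficient is at most $1/2$. Then $U\le CP$, and $X_t\le U/b_{t-1}\le C\gamma n_tP$. This proves (i).

For (ii), take $w'=w_t$, so that $-B^Tw'=\bar p_t-e_t$. By (2.2) with $b=b_t$, followed by (7.2), (7.4) and (7.6),
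$$\mathbb E\mathcal M_{t,n_t}(w')\le\Phi_t+b_t(\Psi_t+H)+\frac{\mathbb E\|e_t\|^2}{\nu b_t}\le Q_0+C\gamma S_1^2+Cb_t(P+X_t).$$
This is (ii) for a sufficiently large $C_1$. ∎

### 7.3. Proof of Lemma 4.5.

Suppose first that $f_1$ is polyhedral. Then $h$ is a maximum of finitely many affine functions on its polyhedral domain, and $\mathcal V=\{v\in\operatorname{dom}h:h(v)\le0,\ B^Tv=0\}$. Lemma 2.3 gives the bound on $\operatorname{dom}h$. Outside $\operatorname{dom}h$ it is trivial.

In the other case, $\operatorname{dom}h^*=\operatorname{dom}f_1-Bx^*$, so $0\in\operatorname{ri}(\operatorname{dom}h^*-\operatorname{ran}B)$. Let $\mathcal S$ be the span of this difference. It contains $\operatorname{dom}h^*$ and $\operatorname{ran}B$. Since $h^*\ge h^*(0)=0$, every $w\in\mathcal S^\perp$ satisfies $h(w)=0$ and $B^Tw=0$. Thus $\mathcal S^\perp\subset\mathcal V$.

Let $(a_i)$ be an orthonormal basis of $\mathcal S$. For some $\delta>0$ we can write $\pm\delta a_i=y_i^\pm-Bx_i^\pm$ with $y_i^\pm\in\operatorname{dom}h^*$. The Fenchel–Young inequality gives
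$$\pm\delta\langle a_i,v\rangle\le h(v)+h^*(y_i^\pm)+\|x_i^\pm\|\,\|B^Tv\| .$$
The claim follows from $\operatorname{dist}(v,\mathcal V)\le\sum_i|\langle a_i,v\rangle|$. ∎

### 7.4. Proof of Lemma 5.3.

Let $\epsilon=1-\beta$, $n_k=K+\bar n-k$ and $\mu_k=n_k^\beta$. For large $K$ we have $n_k\ge\ell^2$. Let $\chi(i)=\min\{1,i/\ell\}$. For $k_1\le i\le k$ define
$$a_{ki}=\frac12\Big(1+\frac{\mu_k}{\mu_i}\Big)\in[\tfrac12,1],\qquad u_k(i)=\chi(k-i)\,a_{ki}.$$
All other coordinates of $u_k$ are zero. For $k\ge k_1$ put
$$L_k=\frac1{2\epsilon}+\log\frac{n_{k_1}}{n_k},\qquad \tau_k=\sqrt{c_\beta/2}\,\big(\sqrt{L_k}-\sqrt{L_{k_1}}\big).$$
The formula for $\tau_{K-\bar n}$ follows from $\log(n_{k_1}/(2\bar n))=(1-\alpha+o(1))\log K$. It remains to bound $\Gamma_{kj}$, and we may assume $k>k_1$ and $j\ge k_1$.

**i) The increments.** Write $n=n_k$ and $\Delta=(\mu_{k-1}-\mu_k)/2$. Then
$$2^{\beta-1}\beta n^{-\epsilon}\le2\Delta\le\beta n^{-\epsilon},\qquad \sum_{k_1\le i<k}\mu_i^{-2}\le\frac{n^{1-2\beta}}{2\beta-1}. \tag{7.7}$$
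We have $u_k-u_{k-1}=P-\Delta z$, where $P$ and $z$ are supported on $k_1\le i<k$ and
$$P(i)=\big(\chi(k-i)-\chi(k-1-i)\big)a_{k-1,i},\qquad z(i)=\frac{\chi(k-i)}{\mu_i}.$$
The entries of $P$ lie in $[0,1/\ell]$ and vanish unless $1\le k-i\le\ell$. So $\|P\|^2\le1/\ell$, while (7.7) gives $\Delta^2\|z\|^2\le1/n\le1/\ell$. Every increment thus has norm at most $2/\sqrt\ell$, and
$$\langle u_k-u_{k-1},u_k-u_j\rangle\le\frac{4|k-j|}\ell. \tag{7.8}$$

**ii) A bound for distant indices.** Since $u_j\ge0$ coordinatewise,
$$\langle P,u_k-u_j\rangle\le\sum_{i=1}^\ell\frac{i}{\ell^2}=\frac12+\frac1{2\ell}.$$
Let $\Lambda_k=\sum_{i=k_1}^ka_{ki}/\mu_i$. Then $\langle z,u_k\rangle\ge\Lambda_k-\ell/\mu_k$. Since $a_{ji}$ decreases in $j$, we also have $\langle z,u_j\rangle\le\Lambda_{\min(j,k)}$. As $\Delta\ell/\mu_k\le\ell/(2n)\le1/(2\ell)$, we obtain
$$\langle u_k-u_{k-1},u_k-u_j\rangle\le\frac12+\frac1\ell-\Delta\big(\Lambda_k-\Lambda_{\min(j,k)}\big). \tag{7.9}$$
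Inequalities (7.8) and (7.9) settle the case $j\ge k$.

**iii) The case $j<k$.** By (7.7),
$$\Lambda_k-\Lambda_{k-1}=\frac1{\mu_k}-\Delta\sum_{k_1\le i<k}\mu_i^{-2}\ge\frac{3\beta-2}{2(2\beta-1)}\,n_k^{-\beta}.$$
Let $\vartheta=\log(n_j/n_k)=L_k-L_j$. Summing this inequality and comparing with an integral gives
$$\Delta(\Lambda_k-\Lambda_j)\ge\frac{c_\beta}4\,\frac{e^{\epsilon\vartheta}-1}{\epsilon}.$$
On the other hand, $L_j\ge1/(2\epsilon)$ implies $(\sqrt{L_k}-\sqrt{L_j})^2\le\epsilon\vartheta^2/2$. Hence
$$\tau_k(\tau_k-\tau_j)\le\frac{c_\beta}2\sqrt{L_k}\big(\sqrt{L_k}-\sqrt{L_j}\big)=\frac{c_\beta}4\Big(\vartheta+\big(\sqrt{L_k}-\sqrt{L_j}\big)^2\Big)\le\frac{c_\beta}4\,\frac{e^{\epsilon\vartheta}-1}\epsilon .$$
With (7.9), this gives $\Gamma_{kj}\le\frac12+\frac1\ell$. Finally, $c_\beta\le1$ and
$$\frac{e^{\epsilon\vartheta}-1}\epsilon\le e^\vartheta-1=\frac{k-j}{n_k}\le\frac{k-j}\ell .$$
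With (7.8), this gives $\Gamma_{kj}\le5(k-j)/\ell$. ∎
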